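\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, booktabs, hyperref}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\tr}{tr}

\title{One-Pass Robust Mean Estimation in Adversarial Order \\ by Thresholding Sketched Row Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study robust mean estimation from a single pass over the data. There are $n$ samples in $\R^d$ with unknown mean and covariance at most the identity. An adversary replaces an $\eps$-fraction of them and then chooses the order of the stream. With unlimited memory the optimal error is $\Theta(\sqrt\eps)$. Diakonikolas, Kane, Pensia and Pittas (2022) asked whether near-linear, or even subquadratic, memory suffices against such an adversary. They also asked whether near-linear memory is compatible with a near-linear number of samples. We answer both questions for distributions of bounded covariance.

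\medskip
\noindent Our starting point is the test of Tiruvan (2025), which discards a row when its Johnson--Lindenstrauss sketch has large norm. That test needs a norm gap between outliers and inliers. We show how to create the gap during the pass.

\medskip
\noindent\textbf{Near-Linear Memory in Any Order:} With $\widetilde O(d)$ memory and $\widetilde O(d/\eps)$ samples, one pass achieves error $\sqrt\eps$ times a polylogarithmic factor.

\medskip
\noindent\textbf{Quadratic Memory Lower Bound:} Such a factor is necessary. For fixed $\eps$, any error bound independent of $d$ requires $\Omega(d^2)$ bits, and $d^{2-\Omega(1)}$ bits force error $\Omega(\sqrt{\eps\log d/\log\log d})$.

\medskip
\noindent\textbf{Optimal Error in the Original Order:} If the adversary replaces samples adaptively but does not reorder them, the optimal error $O(\sqrt\eps)$ is attained with $\widetilde O(d)$ memory and $\widetilde O(d/\eps)$ samples.
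\end{abstract}

\section{Introduction}

The mean of a high-dimensional distribution can be estimated in polynomial time, with error essentially independent of the dimension, even when a constant fraction of the sample is corrupted~\cite{DKKLMS16,LRV16}. For covariance at most the identity, the optimal error is $\Theta(\sqrt\eps)$ and $\widetilde O(d/\eps)$ samples suffice~\cite{DKKLMS17,SCV18}. These algorithms revisit the data, so they store about $d^2$ numbers or more.

\medskip
\noindent The closest earlier work is that of Diakonikolas, Kane, Pensia and Pittas~\cite{DKPP22}, who gave a one-pass algorithm with $\widetilde O(d)$ memory. Its sample size is quadratic in $d$. It also requires the whole stream, outliers included, to be i.i.d.\ from one contaminated distribution, so that fresh samples can stand in for a second pass. For adversarial streams their method takes polylogarithmically many passes. They left two questions open:
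\begin{enumerate}
\item If an adaptive adversary chooses the outliers and the order, is there a one-pass algorithm with near-linear, or even subquadratic, memory?
\item Can near-linear memory be combined with a sample size near-linear in $d$?
\end{enumerate}
For the first question, one can store a subsample separately for each group of $b$ coordinates. This uses about $db$ memory for fixed $\eps$, but loses a factor $\sqrt{d/b}$ in the error. We know of no earlier algorithm that avoids a polynomial loss with $d^{2-\Omega(1)}$ memory, and of no earlier superlinear lower bound.

\medskip
\noindent A related direction is streaming PCA. Price and Xun~\cite{PX24} showed that Oja's iteration~\cite{Oja82} works in adversarial order when the top eigenvalue exceeds the second by a polylogarithmic factor, and they proved memory lower bounds for that problem. Outliers can create many large eigenvalues, so no such separation is available here.

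\medskip
\noindent Tiruvan~\cite{Tir25} proposed a one-pass outlier test for low-rank approximation: apply a Johnson--Lindenstrauss (JL) sketch to each row and threshold the sketched norm, using medians for calibration. A test of this kind needs little memory, but it assumes that outliers have much larger norm than inliers. In our problem inliers may have norm $\sqrt d$, and outliers of the same norm can move the mean by $\eps\sqrt d$.

\medskip
\noindent We keep the test and change the matrix to which it is applied. Let $A$ be the data matrix and let $T$ be the lower triangular part of $AA^\top$. Products of copies of $T$ can be sketched row by row in one pass. Since $T+T^\top\succeq AA^\top$, a direction of large variance forces some rows of these products to be long. This supplies the missing norm gap. The proof uses Markov's inequality for polynomials, in the spirit of the Landau--Kolmogorov inequalities for dissipative operators~\cite{Kato71}. If the test rejects many inliers, then the current center is wrong, and a median of sketched rows corrects it.

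\medskip
\noindent Several other ideas are borrowed. Sketched matrix powers and exponentials serve as outlier scores in~\cite{DHL19,DKPP22}. A dyadic bound on a moving test vector appears in~\cite{PX24}. Estimating a mean by descent is from~\cite{CFB19}. The round-by-round growth of information in our lower bound resembles the query lower bounds of~\cite{SER18}. We use the test of~\cite{Tir25} but none of its theorems.

\medskip
\noindent Lemmas~\ref{lem:halve}--\ref{lem:fine} lead to the algorithms of Theorem~\ref{thm:main}. Theorem~\ref{thm:lower} is the lower bound.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Row $t$ of a matrix $Z$ is $Z_{t,:}$, and $A_\I$ is the submatrix of $A$ with rows in $\I$. The lower triangular part of $Z$, diagonal included, is $\tri(Z)$. The letter $C$ denotes sufficiently large absolute constants. For failure probability $\delta\in(0,1)$, put
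\[
L=\lceil\log_2(nd/\delta)\rceil+50,\qquad P=2^{30}L^{13}.
\]

\section{Preliminaries}

We draw $n$ independent samples from a distribution on $\R^d$ with mean $\mu$ and covariance at most $\Id$. An adversary inspects all of them and replaces at most $\eps n$ by arbitrary vectors. In the \emph{original-order model} the result is streamed as it stands. In the \emph{adversarial-order model} the adversary also permutes it. The adversary knows the algorithm but not its random bits. The algorithm knows $n$, $\eps$ and $\delta$.

\paragraph{Random Projection $\Psi$}
A sketch has $s$ columns and independent entries $\pm1/\sqrt s$. For a fixed row vector $z$,
\begin{equation}\label{eq:jl}
\tfrac12\|z\|\le\|z\Psi\|\le2\|z\|
\end{equation}
except with probability $2e^{-\Omega(s)}$~\cite{Ach03}. We take $s=CL$, rounded to an odd integer.

Call an event \emph{negligible} if its probability is at most $2^{-C_0L}$, for a large absolute constant $C_0$. Our algorithms depend on avoiding at most $(nd)^2L^{O(1)}=2^{O(L)}$ such events, so their union has probability at most $\delta$. All statements in Sections~\ref{sec:filter} and~\ref{sec:center} hold outside these events.

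\paragraph{Triangular Truncation}
For an $N\times N$ matrix $Z$ with $N\le n$,
\begin{equation}\label{eq:tri}
\|\tri(Z)\|\le(1+\lceil\log_2N\rceil)\|Z\|\le L\|Z\|.
\end{equation}
This is classical~\cite{KP70}. Indeed, $\tri(Z)$ is the diagonal of $Z$ plus $\lceil\log_2N\rceil$ dyadic layers, and each layer consists of submatrices of $Z$ on disjoint rows and columns.

\paragraph{Polynomial Inequalities}
For a real polynomial $p$ of degree at most $K$ and $h>0$, the inequalities of Markov and Bernstein~\cite{BE95} give, respectively,
\begin{equation}\label{eq:poly}
|p'(0)|\le\frac{2K^2}{h}\max_{[0,h]}|p|,
\qquad
|p'(0)|\le\frac Kh\max_{[-h,h]}|p|.
\end{equation}

\paragraph{Medians}
The \emph{median} of an odd-length list of vectors is the member whose median distance to the members of the list is smallest (see~\cite{HS16}). If more than half of the list lies within $r$ of a point $y$, then the median lies within $3r$ of $y$. To see this, note that each of those members has median distance at most $2r$. So more than half of the list is within $2r$ of the median, and the two majorities intersect.

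\begin{lemma}[Clean Samples]\label{lem:sample}
Let $x_1,\dots,x_N$ be i.i.d.\ with mean $\mu$ and covariance at most $\Id$. Let $0<\alpha<1$, $N\ge CdL/\alpha$ and $\mathcal G=\{t:\|x_t-\mu\|^2\le d/\alpha\}$. Outside a negligible event,
\[
|\mathcal G|\ge(1-2\alpha)N,\qquad
\sum_{t\in\mathcal G}(x_t-\mu)(x_t-\mu)^\top\preceq2N\,\Id,\qquad
\Bigl\|\sum_{t\in\mathcal G}(x_t-\mu)\Bigr\|\le2\sqrt\alpha N.
\]
\end{lemma}

\noindent This standard fact is proved in Appendix~\ref{app:sample}.

\section{Row-Wise Thresholding of the Sketch}\label{sec:filter}

Let $A$ have rows $a_1^\top,\dots,a_N^\top$, where $N\le n$, and let $T=\tri(AA^\top)$. Algorithm~\ref{alg:halve} decides on each row as it arrives. We first describe it by matrix identities.

\begin{algorithm}[H]
\caption{$\mathrm{Halve}(\lambda,q)$}\label{alg:halve}
\textbf{Input}: the rows of $A$, a bound $\lambda\ge\|A\|^2$, and an integer $q\ge1$.

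\textbf{Parameters}: $R=2^{10}L^6$, \ $\gamma=16L^4\lambda$, \ $\beta_j=\sqrt N\gamma^j$, \ $\tau_j=\beta_j/(4\sqrt q)$.

\medskip
Set $D_0=\Id$. Set $Z_{k,0}=\Id$ for $0\le k\le R$, and $U_{0,j}=Z_{0,j}=0$ for $1\le j\le L$. All these matrices are $N\times N$. For $k=1,\dots,R$:

\medskip
1. \textbf{Random Projection.} Draw a fresh sketch $\Psi_k\in\R^{N\times s}$.

2. \textbf{Thresholding.} Let $D_k$ be the diagonal $0/1$ matrix that keeps row $t$ exactly when $D_{k-1}$ keeps it and $\|(Z_{k-1,j}\Psi_k)_{t,:}\|\le\tau_j$ for all $1\le j\le L$.

3. \textbf{Amplification.} For $1\le j\le L$, set
\[
U_{k,j}=U_{k-1,j}+D_kZ_{k-1,j-1},\qquad Z_{k,j}=TU_{k,j}.
\]
\textbf{Output}: $D_RA$, in which the rejected rows are zero.
\end{algorithm}

\subsection{Implementation Notes}

\textbf{One Pass}: No $N\times N$ matrix is stored. For $0\le i<k\le R$ and $1\le j\le L$ we store the $d\times s$ matrix
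\[
Q_{k,i,j}(t)=\sum_{u\le t}a_u\,(U_{i,j}\Psi_k)_{u,:},
\qquad\text{so that}\qquad
(Z_{i,j}\Psi_k)_{t,:}=a_t^\top Q_{k,i,j}(t).
\]
When $a_t$ arrives we process $k=1,\dots,R$ in order. We draw row $t$ of $\Psi_k$. For $i=1,\dots,k-1$ in turn, we obtain row $t$ of each $U_{i,j}\Psi_k$ from Step 3, update $Q_{k,i,j}$, and read off row $t$ of $Z_{i,j}\Psi_k$. This uses only the decisions of $D_1,\dots,D_{k-1}$ on row $t$, and it yields the decision of $D_k$. The memory and the time per row are $dL^{O(1)}$.

\smallskip
\noindent\textbf{Witnesses}: The $RL$ matrices
\[
Y_{k,j}(t)=\frac{Q_{k,k-1,j}(t)}{2R\beta_{j-1}\sqrt\lambda}
\]
are available at time $t$. We call them \emph{witnesses}.

\subsection{Outlier Detection Guarantee}

\begin{lemma}[Halving the Norm]\label{lem:halve}
Let $A$ be independent of the sketches, with $\|A\|^2\le\lambda$. Suppose that a set $\I$ contains all but at most $q$ rows and satisfies $\|A_\I\|^2\le\lambda/P$. (If $q=N$, one may take $\I=\emptyset$.) Put $\theta=\sqrt{\lambda/q}\,/(512L^2)$. Then:
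\begin{enumerate}
\item[(a)] $\|D_RA\|^2\le\lambda/2$.
\item[(b)] Every witness has $\|Y(t)\|_F\le1$. Row $t$ is rejected only if $\|a_t^\top Y(t)\|>\theta$ for some witness.
\item[(c)] For every $N\times d$ matrix $B$ with rows $b_t^\top$, at most $Pq\|B\|^2/\lambda$ indices $t$ satisfy $\|b_t^\top Y(t)\|>\theta/2$ for some witness.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $Z_{k-1,j}$ and $U_{k-1,j}$ depend only on $A,\Psi_1,\dots,\Psi_{k-1}$. We may therefore assume that $\Psi_k$ satisfies \eqref{eq:jl} on each of their rows.

\medskip
\noindent\textbf{Size of the Retained Rows.}
We show by induction on $j$ that
\begin{equation}\label{eq:energy}
\|D_kZ_{k-1,j}\|_F\le\beta_j\qquad(1\le k\le R,\ 0\le j\le L).
\end{equation}
This is clear for $j=0$. If it holds for $j-1$, then
\begin{equation}\label{eq:U}
\|U_{k,j}\|_F\le R\beta_{j-1}\quad\text{for all }k.
\end{equation}
Apply \eqref{eq:tri} to $AA^\top$ with the rows outside $\I$ set to zero. This gives $\|T_\I\|\le L\|A_\I\|\|A\|\le L\lambda/\sqrt P$. So the rows of $Z_{k-1,j}$ in $\I$ have total Frobenius norm at most
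\[
\frac{L\lambda}{\sqrt P}R\beta_{j-1}=\frac{64L^3}{\sqrt P}\beta_j\le\frac{\beta_j}2 .
\]
There are at most $q$ other rows. Each one kept by $D_k$ has norm at most $2\tau_j$, so together they contribute at most $2\tau_j\sqrt q=\beta_j/2$. This proves \eqref{eq:energy}.

\medskip
\noindent\textbf{A Bounded Matrix Polynomial.}
Let $F_k(h)=\sum_{j=0}^L(-h)^jZ_{k,j}$, so $F_0=\Id$. Step 3 gives
\[
D_kF_k(h)=(\Id-hD_kTD_k)\,D_kF_{k-1}(h)+h(-h)^LD_kTD_kZ_{k-1,L}.
\]
Let $0\le h\le1/(2\gamma)$. By \eqref{eq:tri}, $h\|T\|\le1/(32L^3)=R^{-1/2}$. Also
\[
T+T^\top=AA^\top+\mathrm{diag}(AA^\top)\succeq AA^\top\succeq0 .
\]
Hence $\|\Id-hD_kTD_k\|^2\le1+h^2\|T\|^2\le1+1/R$. Since $D_k=D_kD_{k-1}$, the bound \eqref{eq:energy} yields
\[
\|D_kF_k(h)\|\le(1+1/R)^{1/2}\|D_{k-1}F_{k-1}(h)\|+R^{-1/2}\sqrt N\,2^{-L}.
\]
Iterating, and using $RN\le4^L$, we obtain $\|D_RF_R(h)\|\le\sqrt e\,(1+\sqrt{RN}\,2^{-L})<4$.

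\medskip
\noindent\textbf{The Derivative at Zero.}
Let $x$ be a unit vector with $D_Rx=x$, and let $p(h)=x^\top F_R(h)x$. Then $|p|\le4$ on $[0,1/(2\gamma)]$. We have $Z_{R,1}=T\sum_kD_k$ and $D_kx=x$ for every $k$. By the first inequality in \eqref{eq:poly},
\[
\frac R2\|A^\top x\|^2\le R\,x^\top Tx=|p'(0)|\le16L^2\gamma=\frac{R\lambda}4 .
\]
This proves (a).

\medskip
\noindent\textbf{The Witnesses.}
Let $W=U_{k-1,j}\Psi_k/(2R\beta_{j-1}\sqrt\lambda)$. By \eqref{eq:jl} and \eqref{eq:U}, $\|W\|_F\le\lambda^{-1/2}$. Since $Y_{k,j}(t)=\sum_{u\le t}a_uW_{u,:}$, we get $\|Y_{k,j}(t)\|_F\le\|A\|\|W\|_F\le1$. The test in Step 2 compares $\|a_t^\top Y_{k,j}(t)\|$ with $\tau_j/(2R\beta_{j-1}\sqrt\lambda)=\theta$. This proves (b).

The vector $b_t^\top Y_{k,j}(t)$ is row $t$ of $\tri(BA^\top)W$, and this matrix has Frobenius norm at most $L\|B\|$. Summing over the $RL$ witnesses, the count in (c) is at most $RL\cdot4L^2\|B\|^2/\theta^2=Pq\|B\|^2/\lambda$.
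\end{proof}

We now chain several copies. The procedure $\mathrm{Cascade}(\lambda_1,q)$ first rejects every row with $\|a_t\|^2>\lambda_1$. With $\Lambda=100P\lambda_1$, it then passes the stream through $\mathrm{Halve}(2^i\Lambda,q)$ for $i=L,L-1,\dots,1$. Each stage has its own sketches and reads the output of the previous stage as it is produced. The input of each stage is thus independent of that stage's sketches.

\begin{lemma}[Cascade]\label{lem:cascade}
Suppose that $\I$ contains all but at most $q$ rows and $\|A_\I\|^2\le\lambda_1$. Then $\mathrm{Cascade}(\lambda_1,q)$ rejects at most $q/100$ rows of $\I$, and its output has squared operator norm at most $100P\lambda_1$.
\end{lemma}

\begin{proof}
The initial test rejects no row of $\I$ and leaves squared norm at most $N\lambda_1\le2^L\Lambda$. By induction Lemma~\ref{lem:halve} applies at every stage, and part (a) gives the norm bound. In parts (b) and (c), let $B$ be the input of the stage with the rows outside $\I$ set to zero. The number of rows of $\I$ lost is then at most $\sum_{i\ge1}Pq\lambda_1/(2^i\Lambda)\le q/100$.
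\end{proof}

\section{Centering Guarantee}\label{sec:center}

Lemma~\ref{lem:cascade} is useful only after the inliers have been roughly centered. Call a stream $x_1,\dots,x_N$ \emph{$\rho$-regular about $\mu$} if it has a set $\I$ of inliers with
\[
|\I|\ge\tfrac{19}{20}N,\qquad \sum_{t\in\I}(x_t-\mu)(x_t-\mu)^\top\preceq\rho^2N\,\Id .
\]
Every inlier then lies within $\rho\sqrt N$ of $\mu$. The algorithms are given $\rho$.

A \emph{phase} is a run of $\ell$ consecutive rows. It is \emph{good} if at least half of its rows are inliers. A \emph{finder} is given a center $c$ and reads one phase, using fresh randomness. It emits at most $\ell L^{O(1)}$ matrices $Y$, each with $d$ rows, $L^{O(1)}$ columns and $\|Y\|_F\le1$. It has \emph{quality $(\kappa,\Delta)$} if the following holds: whenever the phase is good and $\Delta\le\|\mu-c\|\le3\rho\sqrt N$, some emitted $Y$ satisfies $\|Y^\top(\mu-c)\|\ge\kappa\|\mu-c\|$.

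\begin{algorithm}[H]
\caption{Median Descent}\label{alg:descent}
\textbf{Parameters}: $H=\lceil8L/\kappa^2\rceil$ and a phase length $\ell$ with $N/4\le H\ell\le N/2$.

\medskip
1. \textbf{Reservoirs.} From the first $\lceil N/2\rceil$ rows, store independent lists $\mathcal R_0,\dots,\mathcal R_H$, each of $s$ rows sampled uniformly with replacement. Let $c$ be the median of $\mathcal R_0$.

2. \textbf{Phases.} For $i=1,\dots,H$, run the finder with center $c$ on the next $\ell$ rows. For each emitted $Y$, let $f$ be the median of the list $(Y^\top(x-c))_{x\in\mathcal R_i}$. Remember the pair $(Y,f)$ with the largest $\|f\|$. At the end of the phase, if $\|f\|\ge48\rho$, replace $c$ by $c+Yf$, rounded with error at most $\rho/(10\sqrt N)$.

\medskip
\textbf{Output}: $c$.
\end{algorithm}

\begin{lemma}[Descent]\label{lem:descent}
Suppose the stream is $\rho$-regular and the finder has quality $(\kappa,\Delta)$ on the $H$ phases, where $L^{-O(1)}\le\kappa\le1$. Then the output satisfies $\|c-\mu\|\le\max(\Delta,60\rho/\kappa)$.
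\end{lemma}

\begin{proof}
Fix $Y$ with $\|Y\|_F\le1$. At most $N/16$ inliers have $\|Y^\top(x_t-\mu)\|>4\rho$. A sampled row is an outlier or one of these with probability at most $1/10+1/8<1/4$. By Hoeffding's inequality, the probability that such rows form half of a list is negligible.

It follows that the initial center is within $3\rho\sqrt N$ of $\mu$. In phase $i$, the center and the emitted matrices are independent of $\mathcal R_i$. So with $w=\mu-c$, every computed median satisfies $\|f-Y^\top w\|\le12\rho$. If $\|f\|\ge48\rho$, then
\[
\|w-Yf\|^2\le\|w\|^2-2\langle Y^\top w,f\rangle+\|f\|^2
\le\|w\|^2-\|f\|^2+24\rho\|f\|\le\|w\|^2-\tfrac12\|f\|^2 .
\]
Rounding adds at most $\rho^2$. Hence each update lowers $\|w\|^2$ by at least $0.4\|f\|^2$, and the error never increases.

Suppose that $\|w\|>\max(\Delta,60\rho/\kappa)$ throughout. Every good phase then finds $\|f\|\ge0.8\kappa\|w\|\ge48\rho$, and multiplies $\|w\|^2$ by at most $1-\kappa^2/4$. At most $(N/20)/(\ell/2)\le0.4H$ phases are not good. The final squared error is therefore at most $9N\rho^2e^{-L}<\rho^2$, a contradiction.
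\end{proof}

\begin{lemma}[Centering in Any Order]\label{lem:coarse}
One pass over a $\rho$-regular stream, with memory $dL^{O(1)}$, finds $c$ with $\|c-\mu\|\le CL^9\rho$.
\end{lemma}

\begin{proof}
Let $\kappa=1/(4096L^2)$, so that $H=O(L^5)$. If $N<2H$, the initial median already has the required accuracy. Otherwise let $\ell=\lfloor N/(2H)\rfloor$ and $\lambda_0=\rho^2N$.

The finder runs $\mathrm{Cascade}(16\lambda_0,\ell)$ on the rows $a_t=x_t-c$ of the phase and emits all witnesses at all times. Here $\Lambda=1600P\lambda_0$. Since $q$ equals the number of rows, Lemma~\ref{lem:halve} applies at every stage.

Let $w=\mu-c$ and $\lambda_*=\ell\|w\|^2/16$. Assume that the phase is good, that $\|w\|\le3\sqrt{\lambda_0}$, and that $\lambda_*\ge2\Lambda$. Write $a_t=b_t+w$ for inliers, and put $b_t=0$ for other rows. Then $\|B\|^2\le\lambda_0$, and every inlier passes the initial test.

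Consider the stages with parameter $\lambda\ge\lambda_*$. The rows that survive them have squared operator norm less than $\lambda_*$. Any set of at least $\ell/4$ inlier rows has operator norm at least
\[
\tfrac12\sqrt\ell\,\|w\|-\sqrt{\lambda_0}=2\sqrt{\lambda_*}-\sqrt{\lambda_0}\ge\sqrt{\lambda_*}.
\]
So these stages reject more than $\ell/4$ inliers.

Over the same stages, Lemma~\ref{lem:halve}(c) counts at most $2P\ell\lambda_0/\lambda_*<\ell/4$ indices. Some rejected inlier therefore has a witness with $\|a_t^\top Y(t)\|>\theta$ and $\|b_t^\top Y(t)\|\le\theta/2$. For that witness,
\[
\|Y(t)^\top w\|>\frac\theta2\ge\frac{\sqrt{\lambda_*/\ell}}{1024L^2}=\kappa\|w\| .
\]
The finder thus has quality $(\kappa,\Delta)$ with $\Delta^2=32\Lambda/\ell=O(L^{18}\rho^2)$. Apply Lemma~\ref{lem:descent}.
\end{proof}

The logarithmic loss disappears if the inliers are well spread in each of a polylogarithmic number of blocks. For the next lemma, set
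\[
P'=400P,\quad \tau=2^{-12},\quad R'=(P'L/\tau)^2,\quad \kappa=1/512,\quad N'=\lfloor N/(2HR')\rfloor,\quad \ell=R'N'.
\]
Each phase is cut into $R'$ \emph{blocks} of $N'$ rows. There are $HR'=O(L^{29})$ blocks in all.

\begin{lemma}[Centering with Regular Blocks]\label{lem:fine}
Suppose that the stream is $\rho$-regular, that $N'\ge1$, and that the inliers of every block satisfy $\sum(x_t-\mu)(x_t-\mu)^\top\preceq\rho^2N'\,\Id$. Then one pass with memory $dL^{O(1)}$ finds $c$ with $\|c-\mu\|\le C\rho$.
\end{lemma}

\begin{proof}
\textbf{The Finder.}
Run the following in parallel for each guess $\Gamma=2^i\rho$, $0\le i\le L$. Let $\eta=1/(P'\sqrt{R'})$, so that $\eta\tau R'=L$. At the start of the phase, draw sketches $\Psi_1,\dots,\Psi_{R'}\in\R^{d\times s}$. Block $b$ will produce a matrix $S_b$. Write
\[
(\Id+z\eta S_b)\cdots(\Id+z\eta S_1)=\sum_{j=0}^{R'}z^jV_{b,j},
\qquad V_b=[V_{b,0},\dots,V_{b,R'}],
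\]
where the empty product is $\Id$.

Before block $b$, emit the matrix $Y_b$ obtained by scaling $[V_{b-1,0}\Psi_b,\dots,V_{b-1,R'}\Psi_b]$ to Frobenius norm one. Keep a row $a_t=x_t-c$ of the block if it survives $\mathrm{Cascade}(4\Gamma^2N',N')$, run on this block, and also passes the test
\begin{equation}\label{eq:test}
\|a_t^\top Y_b\|\le\Gamma/256 .
\end{equation}
Set $S_b=(N'\Gamma^2)^{-1}\sum_{\rm kept}a_ta_t^\top$. Only the products $V_{b,j}\Psi_{b'}$ are stored. They are updated row by row using $V_{b,j}=V_{b-1,j}+\eta S_bV_{b-1,j-1}$.

Suppose that the phase is good and that $w=\mu-c$ satisfies $2^{11}\rho\le\|w\|\le3\rho\sqrt N$. Consider a guess with $\|w\|\le\Gamma\le2\|w\|$. The inlier rows of a block have operator norm at most $(\rho+\|w\|)\sqrt{N'}\le2\Gamma\sqrt{N'}$. By Lemma~\ref{lem:cascade}, $\|S_b\|\le P'$, and the cascade loses at most $N'/100$ inliers per block.

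\medskip
\noindent\textbf{Growth of the Product.}
The matrix $V_{b-1}$ is independent of $\Psi_b$. Apply \eqref{eq:jl} to the vectors $a_t^\top V_{b-1,j}$ and to the rows of $V_{b-1,j}$. Every kept row then has $\|a_t^\top V_{b-1}\|\le(\Gamma/64)\|V_{b-1}\|_F$, and so
\[
\|S_b^{1/2}V_{b-1}\|_F^2\le\tau\|V_{b-1}\|_F^2 .
\]
Now $V_b=V_{b-1}+\eta S_bV'$, where $V'$ is $V_{b-1}$ with its blocks shifted by one place. By Cauchy--Schwarz and $\eta P'\le1$,
\[
\|V_b\|_F^2\le(1+2\eta\tau+\eta^2P'\tau)\|V_{b-1}\|_F^2\le e^{3\eta\tau}\|V_{b-1}\|_F^2 .
\]
Therefore $\|V_{R'}\|_F^2\le de^{3L}\le e^{4L}$.

\medskip
\noindent\textbf{The Derivative at Zero.}
For a real unit vector $x$, let $p(z)=\sum_jz^jx^\top V_{R',j}x$. Its coefficients are at most $e^{2L}$ in absolute value. For real $|y|\le1/2$, the symmetry of $S_b$ gives $\|\Id+\mathrm iy\eta S_b\|^2\le1+1/R'$, so $|p(\mathrm iy)|\le2$. The terms of degree above $3L$ contribute at most $e^{2L}2^{-3L}\le1$ there.

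The imaginary part of the remaining terms is a real polynomial in $y$. It has degree at most $3L$, is bounded by $3$ on $[-1/2,1/2]$, and has derivative $\eta\sum_bx^\top S_bx$ at zero. The second inequality in \eqref{eq:poly} gives
\begin{equation}\label{eq:sumS}
\Bigl\|\sum_bS_b\Bigr\|\le18L/\eta=18\tau R'<R'/64 .
\end{equation}

\medskip
\noindent\textbf{A Direction of Progress.}
Any set of at least $\ell/4$ inlier rows of the phase has operator norm at least $\sqrt\ell(\|w\|/2-\rho)\ge\sqrt\ell\,\Gamma/8$. By \eqref{eq:sumS}, fewer than $\ell/4$ inliers are kept. Hence more than $\ell/4-\ell/100>\ell/5$ inliers fail \eqref{eq:test}.

The matrix $Y_b$ is constant on its block. By the hypothesis on blocks, at most $\ell(512\rho/\Gamma)^2\le\ell/16$ inliers have $\|(x_t-\mu)^\top Y_b\|>\Gamma/512$. So some $Y_b$ satisfies $\|Y_b^\top w\|>\Gamma/512\ge\kappa\|w\|$. The finder has quality $(1/512,2^{11}\rho)$, and Lemma~\ref{lem:descent} applies.
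\end{proof}

\section{Main Theorem: One-Pass Estimation Guarantee}

\begin{theorem}[One-Pass Robust Mean Estimation]\label{thm:main}
Let $0<\eps\le1/200$. There are one-pass algorithms that store $dL^{O(1)}$ numbers, use $dL^{O(1)}$ arithmetic operations per sample, and have the following guarantees with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] In the adversarial-order model, if $n\ge CdL/\eps$, then $\|\widehat\mu-\mu\|\le C\sqrt\eps\,L^{16}$.
\item[(b)] In the original-order model, if $n\ge CdL^{30}/\eps$, then $\|\widehat\mu-\mu\|\le C\sqrt\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}[Sample Size]
Error $O(\sqrt\eps)$ requires $\Omega(d/\eps)$ samples even without outliers, and the output occupies $d$ numbers. So (b) is optimal in both resources up to logarithmic factors. It also covers the i.i.d.\ contamination model of~\cite{DKPP22}: by coupling, total variation distance $\eps/2$ amounts to at most $\eps n$ replacements with high probability.
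\end{remark}

\begin{remark}[Precision]
Suppose the inputs are fixed-point numbers with $b$ bits. Up to known scale factors, the stored matrices are polynomials of degree $L^{O(1)}$ in the centered inputs and the random signs. They can be kept exactly, and all tests can be made on squared norms. The centers are rounded in Algorithm~\ref{alg:descent}. Thus $dbL^{O(1)}$ bits suffice.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Adversarial Order.}
Apply Lemma~\ref{lem:sample} to the clean sample with $\alpha=\eps$. Let $x_1,\dots,x_n$ now denote the stream, and let $\I$ be the positions of the members of $\mathcal G$ that were not replaced. At most $q=\lfloor3\eps n\rfloor$ positions lie outside $\I$. The second moment bound and Cauchy--Schwarz show that any $r$ members of $\mathcal G$, centered at $\mu$, have a sum of norm at most $\sqrt{2nr}$. In particular,
\[
\sum_{t\in\I}(x_t-\mu)(x_t-\mu)^\top\preceq2n\,\Id,
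\qquad\Bigl\|\sum_{t\in\I}(x_t-\mu)\Bigr\|\le4\sqrt\eps\,n .
\]

Let $n_i=20q\cdot2^i$ for those $i\ge0$ with $n_i<n$. The first $n_i$ rows form a $\sqrt{2n/n_i}$-regular stream. Run Lemma~\ref{lem:coarse} on all these prefixes in parallel. At time $n_i$ we have a center $c_i$ with $\|c_i-\mu\|^2\le CL^{18}n/n_i$.

For $n_i<t\le\min(2n_i,n)$, put $a_t=x_t-c_i$ and $e_t=c_i-\mu$. Then $\sum_t\|e_t\|^2\le CL^{19}n$. So the inlier rows $a_t$ have squared operator norm at most $\lambda_1=CL^{19}n$. Pass the rows $a_t$, $t>n_0$, through $\mathrm{Cascade}(\lambda_1,q)$ with fresh sketches. Let $\mathcal S$ be the set of rows never rejected, and output the average $\widehat\mu$ of $(x_t)_{t\in\mathcal S}$.

By Lemma~\ref{lem:cascade}, $|\I\setminus\mathcal S|\le21q$ and $|\mathcal S|\ge n-22q\ge n/2$. The rows $x_t-\mu=a_t+e_t$, $t\in\mathcal S$, have operator norm at most $CL^{16}\sqrt n$. Write the sum over $\mathcal S$ as the sum over $\I$, minus the sum over $\I\setminus\mathcal S$, plus the sum over $\mathcal S\setminus\I$. This gives
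\[
\Bigl\|\sum_{t\in\mathcal S}(x_t-\mu)\Bigr\|
\le4\sqrt\eps\,n+\sqrt{42qn}+CL^{16}\sqrt{qn},
\]
which proves (a).

\medskip
\noindent\textbf{Original Order.}
Group consecutive samples into $N=\lfloor n/g\rfloor$ buckets of size $g=\lfloor1/(100\eps)\rfloor$. Replace each bucket by its sum divided by $\sqrt g$. Before corruption these vectors are i.i.d., with mean $\sqrt g\,\mu$ and covariance at most $\Id$. At most $\eps n\le N/50$ of them are corrupted.

The assumption on $n$ gives $N'\ge CdL$. Apply Lemma~\ref{lem:sample} with $\alpha=1/100$ to the whole clean sequence and to each block. Take the uncorrupted members of $\mathcal G$ as inliers; there are at least $24N/25$ of them. The hypotheses of Lemma~\ref{lem:fine} then hold with $\rho=\sqrt2$. We obtain $\|c-\sqrt g\,\mu\|\le C$, and $\widehat\mu=c/\sqrt g$ satisfies (b).
\end{proof}

\section{Memory Lower Bound}

In this section an algorithm keeps at most $M\ge1$ bits between samples. It has free access to its random bits and to its position in the stream. Its output is determined by its final state and its random bits.

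\begin{theorem}[Cost of Adversarial Order]\label{thm:lower}
Let $0<\eps<1/2$, let $k\ge100$ be an integer, and let $d\ge Ck/\eps$ and $n\ge Cd/\eps^2$. Suppose that a one-pass algorithm in the adversarial-order model has error at most $\sqrt{\eps k}/160$ with probability at least $2/3$, for every distribution with covariance at most $\Id$ and every adversary. Then
\[
M\ge d^2\Bigl(\frac{\eps}{Ck}\Bigr)^{2k}.
\]
\end{theorem}

\begin{remark}[Consequences]
Fix $\eps$. Taking $k$ constant shows that any error bound independent of $d$ needs $\Omega(d^2)$ bits. For fixed $\zeta\in(0,1)$ and large $d$, take $k=\lfloor\zeta\ln d/(4\ln\ln d)\rfloor$. Then $d^{2-\zeta}$ bits force error $\Omega(\sqrt{\zeta\eps\log d/\log\log d})$. Neither statement places an upper limit on $n$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The Instance.}
Let $\alpha=1/\lceil4/\eps\rceil$, so $\eps/5\le\alpha\le\eps/4$. Let $m$ be the largest multiple of $1/\alpha$ with $km\le d$, so $km\ge d/2$. Divide $[m]$ into groups of size $1/\alpha$. For $i=1,\dots,k$, let $b_i\in\{0,1\}^m$ mark one uniformly random index in each group. Put
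\[
u_i=\frac{b_i-\alpha\mathbf 1}{\sqrt{\alpha(1-\alpha)m}} .
\]
This is a unit vector orthogonal to $\mathbf 1$. Let $v\in\R^d$ and $G_1,\dots,G_k\in\R^{m\times d}$ be standard Gaussian, with all choices independent. Define
\[
X_i=\bigl(\Id-(1-2^{-1/2})u_iu_i^\top\bigr)G_i+2^{-1/2}u_iv^\top,
\qquad
\widetilde X_i=\tfrac16\bigl(\Id-\tfrac1m\mathbf 1\mathbf 1^\top\bigr)X_i .
\]
Then $X_i^\top u_i=(G_i^\top u_i+v)/\sqrt2$. It follows that each triple $(X_i,u_i,v)$ has the following law $\nu$: the matrix $X$ is standard Gaussian, $u$ is independent of $X$, and
\[
v\mid(X,u)\sim\mathcal N\bigl(X^\top u/\sqrt2,\ \Id/2\bigr).
\]

Let $\mathcal D$ be the uniform distribution on the $(1-\alpha)km$ unmarked rows of $\widetilde X_1,\dots,\widetilde X_k$. The entries of $u_i$ take one common value on all unmarked rows. Up to a common translation, these rows are therefore rows of $\frac16KG$, where $G$ stacks the $G_i$ and $K$ is a block diagonal contraction. We have $\|G\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$. In that case $\mathcal D$ has covariance at most $\Id$, since $9d\le36(1-\alpha)km$.

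The rows of $\widetilde X_i$ sum to zero, and its marked rows sum to $\frac16\sqrt{\alpha(1-\alpha)m}\,X_i^\top u_i$. So the mean of $\mathcal D$ is
\[
\mu=-\omega(v+\xi),\qquad \omega=\sqrt{\frac{\alpha}{72(1-\alpha)m}},\qquad
\xi=\frac1k\sum_iG_i^\top u_i\sim\mathcal N(0,\Id/k).
\]
Here $\omega\sqrt d\ge\sqrt{\eps k/360}$, and $\|\xi\|\le\sqrt d/8$ with probability $1-e^{-\Omega(d)}$.

\medskip
\noindent\textbf{The Adversary.}
The target stream lists the rows of $\widetilde X_1,\dots,\widetilde X_k$ in order, each repeated $\lfloor n/(km)\rfloor$ times, followed by fewer than $d$ zero vectors. In $n$ samples from $\mathcal D$, the expected count of each unmarked row is at least the number required. Bounding each shortfall by a standard deviation shows that the total shortfall has expectation at most $\sqrt{nd}$. With probability at least $0.99$, the adversary can therefore produce the target stream by reordering and at most
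\[
\alpha n+d+100\sqrt{nd}\le\eps n
\]
replacements.

Run the algorithm on the target stream and put $\widehat v=-\widehat\mu/\omega$. The assumed error is at most $\omega\sqrt d/8$. Hence $\|\widehat v-v\|\le\sqrt d/4$ with probability at least $1/2$. Fix the random bits of the algorithm so that this remains true.

Let $W_i$ be the state after the rows of $\widetilde X_i$, and let $J_i=I(v;W_1,\dots,W_i)$ be the mutual information in nats. A ball of radius $\sqrt d/4$ has standard Gaussian measure at most $(e/16)^{d/2}\le e^{-0.8d}$, by the volume bound. Data processing for the event $\|\widehat v-v\|\le\sqrt d/4$ gives
\begin{equation}\label{eq:fano}
J_k\ge0.4d-\ln2\ge d/4 .
\end{equation}
We will prove that
\begin{equation}\label{eq:growth}
J_i+\sqrt M\le\frac{Ck}{\alpha}\bigl(J_{i-1}+\sqrt M\bigr).
\end{equation}
Since $J_0=0$, the theorem follows from \eqref{eq:fano} and \eqref{eq:growth}.

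\medskip
\noindent\textbf{Independent Copies.}
Fix $i$. Write $\mathcal H=(W_1,\dots,W_{i-1})$, $J=J_{i-1}$ and $(X,u,W)=(X_i,u_i,W_i)$. The state $W$ is a function of $(\mathcal H,X)$. Given $v$, the history $\mathcal H$ is independent of $(X,u)$. Therefore
\begin{equation}\label{eq:chain}
I(X;\mathcal H)+I(u,v;\mathcal H\mid X)=J .
\end{equation}

Let $r=\lceil\sqrt M\rceil$. Draw $(u^a,v^a)$, $a=1,\dots,r$, independently from the law of $(u,v)$ given $(X,\mathcal H)$. Let $\nu_r$ be the reference law in which $X$ is standard Gaussian and the $r$ pairs are drawn independently from $\nu(\cdot\mid X)$.

Given $\mathcal H$, the law of $(X,(u^a,v^a)_a)$ has expected divergence from $\nu_r$ equal to
\[
I(X;\mathcal H)+r\,I(u,v;\mathcal H\mid X)\le rJ.
\]
Conditioning also on $W$ increases this by at most the entropy of $W$, which is at most $M$.

Reveal $u^1,v^1,X^\top u^1,u^2,v^2,X^\top u^2,\dots$ in this order, and let $\mathcal F_a$ be everything revealed before $v^a$. Let $\Pi_a$ be the orthogonal projection onto the span of $u^1,\dots,u^{a-1}$. The vector $X^\top\Pi_au^a$ is determined by $\mathcal F_a$. Under $\nu_r$, the law of $v^a$ given $\mathcal F_a$ is
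\[
\mathcal N_a=\mathcal N\Bigl(X^\top\Pi_au^a/\sqrt2,\ \bigl(1-\tfrac12\|\Pi_au^a\|^2\bigr)\Id\Bigr).
\]
Let $\pi_a$ be the actual law of $v^a$ given $(\mathcal H,W,\mathcal F_a)$. Apply data processing and the chain rule, and drop the nonnegative terms belonging to $u^a$ and $X^\top u^a$. This gives
\begin{equation}\label{eq:sumkl}
\sum_{a=1}^r\E\,\KL(\pi_a\,\|\,\mathcal N_a)\le rJ+M .
\end{equation}

\medskip
\noindent\textbf{Comparison with the Prior.}
Let $\phi=\mathcal N(0,\Id)$. The triple $(\mathcal H,W,v^a)$ has the law of $(\mathcal H,W,v)$. By convexity of the divergence and inequality \eqref{eq:gauss} of Appendix~\ref{app:info},
\begin{equation}\label{eq:compare}
J_i\le\E\,\KL(\pi_a\,\|\,\phi)
\le2\,\E\,\KL(\pi_a\,\|\,\mathcal N_a)
+\E\Bigl[\bigl(\tfrac12\|X\|^2+\tfrac d4\bigr)\|\Pi_au^a\|^2\Bigr].
\end{equation}

Condition on $X$, $\mathcal H$ and the earlier copies. Then $\Pi_a$ is fixed and $u^a$ has the law of $u$ given $(X,\mathcal H)$. Since $u$ is independent of $X$, the expected divergence of this law from the prior law of $u$ is $I(u;\mathcal H\mid X)$. By \eqref{eq:chain} this is at most $J$. Inequality \eqref{eq:proj} of Appendix~\ref{app:info} now gives
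\[
\E\|\Pi_au^a\|^2\le\frac{4(J+r)}{\alpha m}.
\]

Unconditionally, $X$ is standard Gaussian with $m\le d$ rows. So $\Pr(\|X\|>2\sqrt d+y)\le e^{-y^2/2}$, and hence $\E(\|X\|^2-9d)_+\le C$. As $\|\Pi_au^a\|\le1$ and $d/m\le2k$, the last term of \eqref{eq:compare} is at most $40k(J+r)/\alpha+C$. Average \eqref{eq:compare} over $a$ and use \eqref{eq:sumkl}:
\[
J_i\le2J+\frac{2M}r+\frac{40k}{\alpha}(J+r)+C .
\]
With $r=\lceil\sqrt M\rceil$, this is \eqref{eq:growth}.
\end{proof}

\section{Conclusion and Future Directions}

Thresholding sketched row norms remains effective without a norm gap in the data, provided it is applied to products of the triangular Gram matrix. Together with the lower bound, this answers the two questions of~\cite{DKPP22} for distributions of bounded covariance.

\subsection{Summary of Contributions}
\emph{Adversarial Order:} Near-linear memory gives the optimal error up to a polylogarithmic factor. Dimension-independent error requires quadratic memory.

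\smallskip
\noindent\emph{Original Order:} Optimal error, near-linear memory and near-linear sample size can be achieved together, even against adaptive replacements. The quadratic memory cost is therefore caused by the adversary's power to reorder the stream.

\subsection{Limitations}
\begin{enumerate}
\item \textbf{Logarithmic Factors}: In adversarial order, the power of the logarithm is $1/2-o(1)$ in the lower bound and $16$ in the upper bound. We have not optimized exponents or constants, and we report no experiments.
\item \textbf{Gaussian Inliers}: Our algorithms apply to Gaussian data but do not give the sharper rate $O(\eps\sqrt{\log(1/\eps)})$. The hard distribution in Theorem~\ref{thm:lower} is not Gaussian.
\item \textbf{Side Information}: The algorithms need $n$, $\eps$ and the covariance bound, and their random bits must be hidden from the adversary.
\end{enumerate}

\appendix

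\section{Detailed Derivations}

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
Let $\xi_t=(x_t-\mu)\mathbf 1\{t\in\mathcal G\}$. Since $\E\|x_t-\mu\|^2\le d$, we have $\Pr(t\notin\mathcal G)\le\alpha$. Also $\E\xi_t\xi_t^\top\preceq\Id$, and $\|\E\xi_t\|\le\sqrt\alpha$ by Cauchy--Schwarz.

The matrix Bernstein inequality~\cite{Tro12} concerns independent centered $d_1\times d_2$ matrices $\Xi_t$ with $\|\Xi_t\|\le b$. If $\sum\E\Xi_t\Xi_t^\top$ and $\sum\E\Xi_t^\top\Xi_t$ have norm at most $\sigma^2$, then
\[
\Pr\Bigl(\Bigl\|\sum_t\Xi_t\Bigr\|\ge y\Bigr)\le(d_1+d_2)\exp\Bigl(-\frac{y^2}{2\sigma^2+2by/3}\Bigr).
\]
Apply it to the centered versions of the following summands.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Summand} & $b$ & $\sigma^2$ & $y$\\
\midrule
$\mathbf 1\{t\notin\mathcal G\}$ & $1$ & $\alpha N$ & $\alpha N$\\
$\xi_t\xi_t^\top$ & $d/\alpha$ & $Nd/\alpha$ & $N$\\
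$\xi_t$ & $2\sqrt{d/\alpha}$ & $Nd$ & $\sqrt\alpha N$\\
\bottomrule
\end{tabular}
\end{center}
Each failure probability is at most $2d\,e^{-\alpha N/(4d)}$, which is negligible. \qed

\subsection{Two Information Inequalities}\label{app:info}
Both follow from the Donsker--Varadhan inequality $\E_\pi F\le\KL(\pi\|\pi')+\ln\E_{\pi'}e^F$.

\paragraph{Changing the Gaussian Reference}
Let $\mathcal N=\mathcal N(y,(1-t)\Id)$ on $\R^d$ with $0\le t\le1/2$. A Gaussian integral gives
\[
\ln\E_{\mathcal N}\frac{d\mathcal N}{d\phi}=\frac{\|y\|^2}{1+t}-\frac d2\ln(1-t^2)\le\|y\|^2+dt^2 .
\]
We have $\KL(\pi\|\phi)=\KL(\pi\|\mathcal N)+\E_\pi\ln(d\mathcal N/d\phi)$. Taking $F=\ln(d\mathcal N/d\phi)$ and $\pi'=\mathcal N$ gives, for every law $\pi$,
\begin{equation}\label{eq:gauss}
\KL(\pi\|\phi)\le2\,\KL(\pi\|\mathcal N)+\|y\|^2+dt^2 .
\end{equation}

\paragraph{Projections of the Marking Vector}
Let $\pi_0$ be the law of $u_i$ in the proof of Theorem~\ref{thm:lower}. For $y\in\R^m$, the groups contribute independent centered terms to $\langle y,b_i-\alpha\mathbf 1\rangle$. The range of each term has length at most $\sqrt2$ times the norm of $y$ on that group. Hoeffding's lemma gives
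\[
\E_{\pi_0}e^{\langle y,u\rangle}\le\exp\frac{\|y\|^2}{4\alpha(1-\alpha)m}\le\exp\frac{\|y\|^2}{2\alpha m}.
\]
Let $\Pi$ be an orthogonal projection of rank at most $r$, and let $g\in\R^m$ be standard Gaussian. Then
\[
\E_{\pi_0}e^{\alpha m\|\Pi u\|^2/4}
=\E_g\E_{\pi_0}e^{\sqrt{\alpha m/2}\,\langle\Pi g,u\rangle}
\le\E_ge^{\|\Pi g\|^2/4}\le2^{r/2}.
\]
Hence every law $\pi$ of $u$ satisfies
\begin{equation}\label{eq:proj}
\E_\pi\|\Pi u\|^2\le\frac{4}{\alpha m}\bigl(\KL(\pi\|\pi_0)+r\bigr).
\end{equation}

\end{document}
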